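# Learning Based Tracking of Monotone Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Distributed Tracking, a coordinator must detect the exact moment at which $k$ remote counters sum to $N$. This takes $O(k\log\frac Nk)$ messages on any stream, and Wu, Gan and Zhang showed that $O(k\log\log N)$ suffice when the increments follow an unknown multinomial distribution. We ask how much of this is due to the alarm being about a sum. We replace the sum by an arbitrary monotone condition on the counters, one that becomes true within $N$ increments.

On arbitrary streams, the optimal cost is $\Theta(k^2\log(1+N/k^2))$ for deterministic algorithms. For randomised algorithms it is $\Theta(k^2\log N/\log k)$ when $N\ge k^2$. Under an unknown multinomial distribution, every monotone condition can be tracked with $O(\min\{k\log N,\ k^2\log\log N\})$ expected messages. Among always-correct algorithms, this is optimal within a factor $O(\log\log N)$ when $N\ge k^2$, and within a constant factor when $\log N\ge k^{1+\varepsilon}$, even if the distribution is known. So for general conditions, learning gives a linear dependence on $k$ or a doubly logarithmic dependence on $N$, but cannot give both.

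## 1 Introduction

Regularity in the data can be exchanged for communication. Wu, Gan and Zhang [15] demonstrated this for the *Distributed Tracking* (DT) problem of Cormode, Muthukrishnan and Yi [6]. They begin with a thought experiment: a coordinator that knew the final counter values would need only $O(k)$ messages. Their algorithms approach this ideal by predicting those values.

The thought experiment makes no use of addition. Take any alarm condition that stays true once it becomes true, and let $c$ be the last counter vector before the alarm. If Player $i$ is told to speak when its counter exceeds $c_i$, then the first message marks the alarm exactly. It is therefore natural to ask what it costs to learn $c$ for conditions other than the sum, and how much a distribution helps.

**The problem setting.** There are $k\ge2$ players, whose counters form a vector $x\in\mathbb N^k$, initially $0$. Items arrive one at a time, and each increments one counter. We write $|x|=\sum_i x_i$ and compare vectors coordinatewise. A *safe set* is a set $D\subseteq\mathbb N^k$ such that

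- $0\in D$, and $z'\le z\in D$ implies $z'\in D$;
- $|z|<N$ for every $z\in D$.

The coordinator knows $D$ and must raise an alarm at the first moment when $x\notin D$. The DT problem is the case $D=\{z:|z|<N\}$. Other examples are thresholds on a weighted sum, an $\ell_p$ norm, an order statistic, or a maximum flow whose capacities are the counters.

The communication model is the usual one [9]. Messages travel instantly between the coordinator and a single player, and the cost is their number. There are no clocks: a player acts only on receiving an item or a message, and the coordinator only at the start or on receiving a message. Our algorithms use messages of $O(1)$ words, while our lower bounds allow any length. The stream is independent of the algorithm's random bits. An algorithm is *zero-error* if it is correct on every stream for every value of those bits.

**A running example.** Three servers can host loads below 10, 20 and 30, respectively. Three tenants have growing loads, and the alarm is due when they can no longer be placed one per server. At loads $(9,9,9)$, any one tenant can take 20 more items, and any two can take 10 more each. Yet one more item for each of the three sets off the alarm. Hence there is no remaining budget that can be divided into slacks, as in [6, 15].

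**Exploiting the distribution.** We study arbitrary streams, and also streams that satisfy the assumption of [15].

**Assumption 1.** Each item independently arrives at Player $i$ with probability $\mu_i$.

**Our contributions.** Table 1 summarises the results.

- We determine the deterministic cost for all $k$ and $N$ (Theorems 4.1 and 6.1). The algorithm sends $O(1)$ bits per message and only tests membership in $D$.
- We determine the randomised cost (Theorems 4.3 and 6.2). The algorithm is zero-error, and the lower bound permits error probability $1/3$.
- Under Assumption 1, we give an algorithm that learns $\mu$ as it runs (Theorem 5.1). It recovers the $O(k\log\log N)$ bound of [15] for *every* monotone condition, provided that all $\mu_i\ge1/\mathrm{polylog}\,N$.
- For skewed distributions, we show that no zero-error algorithm attains that bound in general, and that ours is nearly optimal (Theorem 6.3).

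| Setting ($N\ge k^2$) | Sum [6, 15] | Worst monotone condition |
|---|---|---|
| Any stream, deterministic | $O(k\log\frac Nk)$ | $\Theta(k^2\log(1+N/k^2))$ |
| Any stream, randomised | $O(k\log\frac Nk)$ | $\Theta(k^2\log N/\log k)$ |
| Multinomial, $\log N\ge k^{1+\varepsilon}$ | $O(k\log\log N)$ | $\Theta(k^2\log\log N)$ |
| Multinomial, $\log N\le k$ | $O(k\log\log N)$ | $O(k\log N)$ and $\Omega\big(\frac{k\log N}{\log\log N}\big)$ |

*Table 1: Communication costs. The multinomial rows concern zero-error algorithms and the worst $\mu$. Here $\varepsilon>0$ is fixed, and $\log$ has base 2.*

## 2 Related Work

Cormode et al. [6] introduced functional monitoring and gave the worst-case algorithm for the sum. Later work mainly concerns the approximation of particular functions, including counts [5, 9], quantiles [16], and moments and norms [13, 14].

General conditions are treated by geometric monitoring [12], which certifies a global condition through local constraints. Those constraints have been adapted to predictions [8] and to the players' distributions [10]. We are not aware of an earlier bound below the trivial $N$ for exact tracking of all monotone conditions, with or without Assumption 1.

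The closest technique comes from learning theory. Chen and Maass [3] learn a box in $\{1,\dots,n\}^d$ with $O(d^2\log n)$ equivalence queries, which Auer [1] showed to be nearly optimal. They run an error-tolerant search in each coordinate and blame every search that might have caused a mistake. Section 4.1 adapts this idea to tracking. Section 4.2 combines it with reweighting and sampling in the style of Clarkson [4].

Section 5 builds on the concentration-based slacks and the square-root recursion of [15]. Doubly logarithmic bounds of a similar kind occur in stochastic scheduling [2]. The hard condition of Section 6.1 is a scaled version of parking functions [11].

## 3 A Common View of Tracking Algorithms

The correctness constraint of [15] bounds the sum of the slacks. We need its counterpart for every algorithm and every safe set. The argument is the triggering-threshold argument of [16].

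Fix an algorithm and its random bits. At a moment between items, the *limit* $y_i\ge x_i$ of Player $i$ is the largest value that its counter can reach without the player sending a message, assuming that it receives none.

**Lemma 3.1.** *For a zero-error algorithm, $y\in D$ at all such moments before the alarm. Moreover, $y_i$ changes only when Player $i$ sends or receives a message.*

*Proof.* The stream could continue to any vector between $x$ and $y$ without causing a message, and hence without an alarm. So every such vector is safe. The second claim follows from the definition. ∎

Throughout, $c$ denotes the last safe counter vector of the stream. The item following it is the *alarm item*.

## 4 Tracking without a Distribution

### 4.1 Tracking with Windows

**The challenge.** If a proposed vector of limits is unsafe, then some limit exceeds the corresponding $c_i$, but the coordinator cannot tell which. We therefore need slacks that recover cheaply from being reduced by mistake.

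**Windows.** Fix a power of two $S$. Player $i$ and the coordinator share a *window* $[a_i,q_i]$ containing $x_i$. Its length is $s_i=q_i-a_i+1$, and initially $a_i=0$ and $s_i=1$. There are two operations, each costing $O(1)$ bits.

- **Grow.** When $x_i$ reaches $q_i+1$, the player sends a notification. Then $a_i\leftarrow a_i+s_i$ and $s_i\leftarrow\min\{2s_i,S\}$.
- **Shrink.** If $s_i\ge2$, the coordinator may ask which half of the window contains $x_i$. That half becomes the window.

**The algorithm.** Let $S$ be the least power of two that is at least $\max\{1,N/k^2\}$. After each grow, the coordinator repeats the following while $q\notin D$. If all $s_i=1$, it raises the alarm. Otherwise it performs a *sweep*, which shrinks every window of length at least 2.

**Theorem 4.1.** *This algorithm tracks every safe set with $O(k^2\log(1+N/k^2))$ messages of $O(1)$ bits.*

Call a shrink of Player $i$ *justified* if it precedes the alarm item and $c_i<q_i$ holds just before it.

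**Lemma 4.2.** *However the shrinks are scheduled, each player has at most $2\log S$ justified shrinks. If there are $Z$ shrinks in total, there are at most $Z+k\log S+N/S$ grows.*

*Proof.* Fix a length $s\in\{2,4,\dots,S\}$. At the first justified shrink from length $s$, we have $c_i<a_i+s$. Between two shrinks from length $s$, there is a grow from length $s/2$, which adds $s/2$ to $a_i$. Since $a_i$ never decreases, a third justified shrink from length $s$ would have $x_i\ge a_i>c_i$. This is impossible before the alarm item.

For the second claim, the sum $\sum_i\log s_i$ stays in $[0,k\log S]$. A shrink lowers it by one, and a grow from a length below $S$ raises it by one. Every other grow adds $S$ to $\sum_i a_i\le N$. ∎

**Proving Theorem 4.1.** Between items we have $x\le q\in D$, and the alarm is raised only when $x=q\notin D$. So the algorithm is correct.

Consider a sweep before the alarm item. As $q\notin D$ and $c\in D$, some $i$ has $c_i<q_i$. Since $a_i\le c_i$, that window has length at least 2, so the sweep contains a justified shrink. Hence there are at most $2k\log S$ such sweeps. At most $\log S$ more follow the alarm item.

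By Lemma 4.2, the cost is $O(k^2\log S+N/S)$. This is $O(N)$ for $N\le k^2$, and is the stated bound in all cases. ∎

### 4.2 Tracking with Sampled Predictions

A sweep contacts up to $k$ players and may contain just one justified shrink. With random guesses for $c$, contacting all players can instead yield $\Omega(\log k)$ bits of progress.

**The algorithm.** Use windows, with $S$ the least power of two that is at least $N$. Put $m=\lceil k^{1/4}\rceil$ and $p=k^{-1/2}$. Each $z\in D$ has a weight, initially 1, and $\Phi$ denotes the current total weight. A round has four steps.

1. Collect $x$, and raise the alarm if $x\notin D$. Otherwise give weight 0 to every $z\not\ge x$.
2. While some $i$ has weight more than $p\Phi$ on $\{z:z_i<q_i\}$, halve the weights in that set and shrink window $i$.
3. Draw $z^1,\dots,z^m$ independently, in proportion to weight. Send Player $i$ those values $z^j_i$ that are below $q_i$.
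4. A player sends a notification when its counter passes a value received in this round. Whenever window $i$ grows, send Player $i$ all of $z^1_i,\dots,z^m_i$. End the round when no sample satisfies $z^j\ge x$.

**Theorem 4.3.** *This algorithm is zero-error. For $N\ge k^2$, its expected cost on every stream is $O(k^2\log N/\log k)$.*

*Proof.* **Correctness.** Each shrink in Step 2 is allowed, because some $z$ has $x_i\le z_i<q_i$. In Step 4, either Player $i$ has been sent $z_i^j$, or its window is unchanged and $x_i\le q_i\le z^j_i$. A grow also reveals $x_i$ exactly. So the coordinator always knows which samples dominate $x$, and $x$ is safe while any of them does.

**Cost of the windows.** The weight of $c$ is never set to 0, and it is halved only at justified shrinks. By Lemma 4.2, $S^{-2k}\le\Phi\le N^k$. Thus $\ln\Phi$ falls by at most $\Lambda=O(k\log N)$ in total.

Each shrink multiplies $\Phi$ by at most $1-p/2$. So there are $O(\Lambda/p)=O(k^{3/2}\log N)$ shrinks, and the same bound holds for grows. A grow causes $O(m)$ messages, including later notifications. The total is $O(k^{7/4}\log N)$, which is within the claimed bound.

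**Cost of the rounds.** After Step 2, a sample has at most $pk$ coordinates below $q$ in expectation. So the remaining expected cost of a round, given its past, is $O(k+mpk)=O(k)$.

Let the *expiry time* of $z$ be the first time at which $x\not\le z$. It depends only on the stream. At Step 3, let $T$ be the largest time such that the points expiring at $T$ or later have weight at least $\Phi/m$. With probability at least $1-(1-1/m)^m\ge1/2$, one of those points is sampled.

In that case the round lasts until at least time $T$. The next Step 1 then raises the alarm or divides $\Phi$ by at least $m$. This can happen at most $1+\Lambda/\ln m$ times, so the expected number of rounds is $O(k\log N/\log k)$. ∎

This algorithm stores a weight for every safe vector. We make no claim about its running time.

## 5 Learning Based Tracking

We now adopt Assumption 1, with $\mu$ unknown. Let $N\ge\max\{k,4\}$ and $\mu_{\min}=\min_i\mu_i$. Time is measured in items.

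**The challenges.** Two difficulties do not arise for the sum. First, the alarm time is not known even approximately. Second, one item at a rarely used player can make the limits of all the other players unsafe.

**Rounds.** Put $\gamma=\lceil16\ln(k\log N)\rceil$ and $\lambda=10^4\gamma$. To begin a round, the coordinator collects $x$ and raises the alarm if $x\notin D$. Otherwise it declares some players *quiet* and gives them slacks. The other players *report* every item.

Let $y_i$ be the collected counter plus the slack for a quiet player, and the current counter for a reporting player. The slacks are chosen so that $y\in D$ initially. The round ends in an *overflow* if a quiet player exceeds $y_i$, and in an *interruption* if a report makes $y\notin D$. Thus the alarm is never missed. A round costs $O(k)$ messages besides the reports. Rounds are alternately *cautious* and *bold*.

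**Phase 1: finding the time scale.** Let $\bar x$ be $x$ with all coordinates below $\lambda$ replaced by 0. If $x+\bar x\notin D$, move to Phase 2. Otherwise the players with $x_i\ge\lambda$ are quiet, with slacks $\theta x_i$, where

- $\theta=1$ in a cautious round;
- $\theta$ is the largest integer at most $N$ with $x+\theta\bar x\in D$ in a bold round.

In this phase, a round is also interrupted when a reporting player's counter reaches $2\lambda$.

**Phase 2: approaching the boundary.** At the time $t^*$ when this phase starts, fix the estimates $\hat\mu=\bar x/t^*$. With $r^+=\max\{r,0\}$, define
$$v_i(h)=\lceil(\hat\mu_ih-\lambda)^+\rceil,\qquad H=\min\{h\in\mathbb N: x+v(h)\notin D\}.$$
The *horizon* $H$ never increases. We have $H\le2t^*$, because $v(2t^*)\ge\bar x$ at time $t^*$. Also $H>\lambda$ while $x\in D$.

A cautious round takes $h=\lfloor H/2\rfloor$, and a bold round takes $h=H-1$. The players with $\hat\mu_ih\ge2\lambda$ are quiet, with slacks $v_i(h)$.

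**The backup.** If more than $100\log N$ rounds are needed, or some player reports more than $16\lambda$ items, collect $x$ and finish with the algorithm of Section 4.1 on $\{z:x+z\in D\}$.

**Theorem 5.1.** *This deterministic algorithm is correct on every stream and always costs $O(k^2\log N)$. Under Assumption 1, for every safe set, its expected cost is*
$$O\Big(k\cdot\min\Big\{\log N,\ \ k\log\log N,\ \ \log\log N+\log\frac1{\mu_{\min}}\Big\}\Big).$$

For the analysis, let the stream continue after the alarm. Given a round, let $n_i(u)$ count the arrivals at Player $i$ among the $u$ items following its start. Let $G$ be the event that
$$|n_i(u)-\mu_iu|\le\sqrt{\gamma\mu_iu}+\gamma\tag{1}$$
for every round that is started, every $i$, and every $u\le4N$. The following lemmas are proved in Appendix A.

**Lemma 5.2.** *The event $G$ fails with probability $O(k^{-3}\log^{-2}N)$.*

**Lemma 5.3.** *On $G$, Phase 1 has at most $4\log N+5$ rounds. Their number is also $O(k\lambda)$ and $O(\log(\lambda/\mu_{\min}))$. Each player reports at most $2\lambda$ items in this phase.*

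**Lemma 5.4.** *On $G$, Phase 2 has at most $34\log N+35$ rounds. Their number is also $O(k\lambda)$ and $O(\log\log N+\log(\lambda/\mu_{\min}))$. Each player reports at most $14\lambda$ items in this phase.*

**Proving Theorem 5.1.** Correctness was noted above. Since $\lambda=O(\log N)$, the backup rule and Theorem 4.1 give the worst-case bound. By Lemma 5.2, the failure of $G$ therefore contributes $O(1)$ to the expected cost.

On $G$, the backup is never used. The cost is $O(k)$ per round plus $O(k\lambda)$ for reports. Here $\lambda=O(\log k+\log\log N)$, which is at most a constant times each term of the minimum. The first and third bounds now follow from Lemmas 5.3 and 5.4.

If $k\ge\log N$, the second bound follows from the first. Otherwise $\lambda=O(\log\log N)$, and it follows from the bound of $O(k\lambda)$ rounds. ∎

## 6 Lower Bounds

### 6.1 Deterministic Algorithms

**Theorem 6.1.** *For all $k\ge2$ and $N\ge1$, there is a safe set on which every deterministic algorithm has worst-case cost $\Omega(k^2\log(1+N/k^2))$.*

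*Proof.* We use the running example, with two players per tenant. Let $m=\min\{\lfloor k/2\rfloor,\lfloor\sqrt N\rfloor\}$ and $B=\lfloor N/m^2\rfloor$. Form $m$ pairs of players, and call the sum of a pair's counters its *load*. A vector is safe if all unpaired counters are 0 and the $r$-th smallest load is below $rB$ for every $r$. Such a vector has sum below $m^2B\le N$.

The adversary works in stages $r=1,\dots,m$. At the start of stage $r$, there are $r-1$ *frozen* pairs, the $j$-th having load below $jB$. The other pairs are *live* and have load $(r-1)B$. The *gap* of a live pair is $rB$ minus its load. Gaps will never be negative, so the counters are safe as long as some gap is positive.

By Lemma 3.1, at least $r$ pairs have limits summing to less than $rB$. One of them is live. Its gap $g$ is positive, and one of its players has $y_i-x_i\le(g-1)/2$. The adversary gives this player $\lceil g/2\rceil$ items. This forces a message and leaves the gap $\lfloor g/2\rfloor$.

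For $r<m$, such moves continue until just one gap is positive, and that pair is frozen. In stage $m$, they continue until the last gap is closed.

In total $\binom m2+1\ge m^2/4$ gaps are closed, each in $1+\lfloor\log B\rfloor$ moves. If $m=\lfloor k/2\rfloor$, this is the claimed bound. Otherwise it is $\Omega(N)$, which also suffices. ∎

### 6.2 Randomised Algorithms

The next stream repeatedly forces the coordinator to search for a player that has received nothing. Such a player cannot announce itself.

**Theorem 6.2.** *For $N\ge k^2$, there is a safe set with the following property. Every algorithm that is correct with probability at least $2/3$ on each stream has expected cost $\Omega(k^2\log N/\log k)$ on some stream.*

*Proof.* **The safe set.** Let $R=\lfloor\log_kN\rfloor-1\ge1$. Given bijections $\sigma_1,\dots,\sigma_R$ from the players to $\{0,\dots,k-1\}$, form the vector whose $i$-th coordinate has the base-$k$ digits $\sigma_1(i),\dots,\sigma_R(i)$, most significant first. Its sum is below $k^{R+1}\le N$. Let $D$ consist of everything dominated by such a vector.

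**The stream.** Choose the bijections independently and uniformly. There is a step $(r,j)$ for each $r=1,\dots,R$ and $j=0,\dots,k-2$, in lexicographic order. In this step, let $U=\{i:\sigma_r(i)\ge j\}$ and $n=|U|=k-j$. In order of index, each player of $U$ except $\sigma_r^{-1}(j)$ receives a batch of $k^{R-r}$ items. The stream ends at the vector of the chosen bijections, so it is safe throughout.

If no player of $U$ were skipped, the counters would become unsafe. Indeed, suppose they were dominated by the vector of $\sigma'_1,\dots,\sigma'_R$. A bijection that dominates another equals it, so comparing digits in order gives $\sigma'_l=\sigma_l$ for all $l<r$. Then $\sigma'_r\ge j+1$ on $k-j$ players, which is impossible.

**The cost of a step.** Condition on the earlier steps. The skipped player is then uniform in $U$. Let $\omega$ be the continuation that skips nobody, and let $\omega_i$ be the one that skips $i$. For fixed random bits, let $C\subseteq U$ be the players that send or receive a message during this step of $\omega$.

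If $i\notin C$, the coordinator sees the same messages on $\omega$ and $\omega_i$, so it errs on one of them. Thus $\Pr[i\notin C]\le2/3$, and $\mathbf E|C|\ge n/3$.

Every message of this step of $\omega$ that precedes the first one involving $i$ is also sent on $\omega_i$. Order $C$ by first message and sum over $i\in U$. The costs of this step on the streams $\omega_i$ then total at least
$$\binom{|C|}2+(n-|C|)|C|\ \ge\ \frac{n-1}2|C|.$$
So the step has expected cost at least $(n-1)/6$. Summing over all steps gives $Rk(k-1)/12$. ∎

For $N<k^2$, using only $\lfloor\sqrt N\rfloor$ players shows that the trivial cost $\Theta(N)$ is optimal.

### 6.3 Algorithms That Know the Distribution

**Theorem 6.3.** *For all sufficiently large $N$ and $2\le k\le\sqrt N$, there are $D$ and $\mu$ such that every zero-error algorithm, even one that knows $\mu$, has expected cost*
$$\Omega\Big(k\cdot\min\Big\{\frac{\log N}{\log\log N},\ \ k\log\Big(2+\frac{\log N}{k\log k}\Big)\Big\}\Big).$$

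This is always within a factor $O(\log\log N)$ of Theorem 5.1. It is $\Omega(k^2\log\log N)$ when $\log N\ge k^{1+\varepsilon}$.

The idea is to use many rare players with widely separated rates. Each makes the alarm time uncertain on its own range of scales. In every range, all the frequent players must repeat a square-root recursion.

**The construction.** Take integers $1\le m\le k/2$ and $d\ge1$ with
$$m\,4^d\log(100m)\le\tfrac1{18}\log N.\tag{2}$$
Put $M=\lfloor N/k\rfloor$, $\Delta=M^{2/3}$ and $K=100m$. For $j\le m$, put $\tau_j=\Delta K^{2\cdot4^d(j-1)}$ and $w_j=\tau_j/K$. We have $M\ge\max\{k,N^{1/3}\}$, so (2) gives $\Delta K^{2m4^d}\le M$ and $w_j\ge1$. Define
$$D=\Big\{z:\ \max_{i>m}z_i+\sum_{j\le m}w_jz_j<M\Big\}.$$
Every $z\in D$ has $|z|<kM\le N$.

Generate the items by independent Poisson processes, of rate $1/\tau_j$ for Player $j\le m$ and of rate 1 for the others. The order of arrivals satisfies Assumption 1, with $\mu$ proportional to these rates. In this continuous time, let
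$$Y(t)=\sum_{j\le m}w_jx_j(t),\qquad g(t)=M-t-Y(t),\qquad T_a=\inf\{t:g(t)\le a\}.$$

A *descent* is a pair of levels $(a,b)=(\tau_jK^{\alpha},\tau_jK^{\alpha/4})$, where $j\le m$ and $\alpha\in\{2\cdot4^1,\dots,2\cdot4^d\}$. There are $md$ descents. They satisfy $\Delta<b<a\le M$, and their time intervals $(T_a,T_b]$ are disjoint.

**Lemma 6.4.** *For each descent and each $i>m$, Player $i$ sends or receives a message during $(T_a,T_b]$ with probability at least $1/2$.*

The proof is in Appendix A.

**Proving Theorem 6.3.** By Lemma 6.4, the expected cost is at least $kmd/4$. If $m=\lfloor k/2\rfloor$ and $d=1$ satisfy (2), keep this $m$ and take $d$ as large as (2) allows. Then $d=\Omega(\log(2+\frac{\log N}{k\log k}))$. Otherwise take $d=1$ and $m$ as large as (2) allows. Then $m=\Omega(\log N/\log\log N)$. ∎

## 7 Conclusion

Every monotone condition on $k$ counters can be tracked exactly at a cost logarithmic in $N$, and we have determined the optimal worst-case cost with and without randomisation. A multinomial distribution either removes a factor of $k$ or replaces $\log N$ by $\log\log N$. The bound $O(k\log\log N)$ extends to all monotone conditions when every $\mu_i\ge1/\mathrm{polylog}\,N$, but fails in general.

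In the multinomial model, a gap of at most $O(\log\log N)$ remains when $\log N\le k^{1+o(1)}$, and our lower bound covers only zero-error algorithms. We have not optimised the constants or evaluated the algorithms experimentally.

## A Proofs of Lemmas

We use the maximal form of Bernstein's inequality.

**Fact 1** (see [7]). *Let $n(u)$ count the successes in the first $u$ of a sequence of independent trials with success probability $\rho$. For $\ell>0$,*
$$\Pr\Big[\sup_{u\le U}|n(u)-\rho u|>\sqrt{2\rho U\ell}+2\ell/3\Big]\le2e^{-\ell}.$$
*By passing to the limit, the same holds for a Poisson process of rate $\rho$.*

**Proof of Lemma 5.2.** Each round starts at a stopping time, so the items that follow it are independent with law $\mu$. Apply Fact 1 with $\ell=\gamma/4$ to every player and every power of two $U\le8N$. Taking $u\le U<2u$ gives (1). There are $O(k\log^2N)$ applications over all rounds, and each fails with probability at most $2(k\log N)^{-4}$. ∎

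**Proof of Lemma 5.3.** The first round starts at time 0. So (1) gives $|x_i(t)-\mu_it|\le\mu_it/20+6\gamma$ for $t\le4N$. Consequently,
$$\mu_it\le1.1\max\{x_i(t),\lambda\},\qquad\text{and}\qquad \mu_it\ge0.9\,x_i(t)\ \text{ if }x_i(t)\ge\lambda.\tag{3}$$
The bound on reports follows from the rules of Phase 1. Now consider a round that leads from counters $x$ at time $t$ to counters $x'$ at time $t'$.

*Cautious rounds.* If the round ends because $y\notin D$, then $x'+\bar x'\ge y$, and the phase is over. Otherwise some $x_i'\ge2\max\{x_i,\lambda\}$, so $t'\ge1.5t$ by (3). Thus there are at most $\log_{1.5}N+2$ cautious rounds, and at most $4\log N+5$ rounds in all.

*Bold rounds.* Suppose that the round overflows. Then some quiet player has $x'_i>(1+\theta)x_i$, so $t'\ge0.8(1+\theta)t$ by (3). Since $\bar x\ne0$, we have $\theta<N$, and hence $x+(\theta+1)\bar x\notin D$.

By (3), at time $2(2+\theta)t\le4t'$ every quiet player $j$ has counter at least $(2+\theta)x_j$. So the alarm occurs by time $4t'$. By the growth of time in cautious rounds, only $O(1)$ rounds of this phase follow the first bold overflow.

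Every earlier bold round is ended by a report, which gives the bound $O(k\lambda)$. Finally, (3) shows that all players are quiet in any round starting after time $2\lambda/\mu_{\min}$, so such a round must overflow. Only $O(\log(\lambda/\mu_{\min}))$ rounds start before that time. ∎

**Proof of Lemma 5.4.** Consider a round that starts at $x\in D$ with horizon $H$. Call Player $i$ *active* if $\hat\mu_iH>\lambda$, that is, if $v_i(H)>0$. Some player is active, since $x+v(H)\notin D$, and every quiet player is active. Let $\nu$ be the least $\hat\mu_i$ of an active player. Put $Q=\nu H/\lambda>1$ and $\eta=Q^{-1/2}$.

*Accuracy of the estimates.* Let $i$ be active, and let $u\le2H\le4t^*$. By (3), $\mu_i\le1.1\hat\mu_i$. Applying (1) to this round and to the first round gives
$$
\begin{aligned}
|n_i(u)-\hat\mu_iu|&\le\sqrt{\gamma\mu_iu}+\gamma+\frac u{t^*}\big(\sqrt{\gamma\mu_it^*}+\gamma\big)\\
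&\le3\sqrt{\gamma\mu_iu}+5\gamma\ \le\ 10\sqrt{\gamma\hat\mu_iH}\ \le\ \hat\mu_i\eta H/10.
\end{aligned}\tag{4}
$$
In particular, $n_i(2H)\ge v_i(H)$ for every $i$. So the alarm occurs within $2H$ items.

*Reports.* Suppose that Player $i$ is not quiet in this round. If $\hat\mu_i=0$, then $2H\mu_i\le4t^*\mu_i\le4.4\lambda$ by (3). Otherwise $\hat\mu_ih<2\lambda$ and $H\le3h$, so $2H\mu_i\le13.2\lambda$. In both cases, (1) shows that the player receives at most $14\lambda$ further items up to the alarm.

*Progress.* Suppose that the round ends after $u$ items, at counters $x'$ with horizon $H'$. Let $h'=\lceil(H-u+\eta H/10)^+\rceil$. By (4), each active player has $n_i(u)\ge\hat\mu_i(H-h')$. Since $n_i(u)$ is a nonnegative integer, $n_i(u)+v_i(h')\ge v_i(H)$ for every $i$. Hence $H'\le h'$.

If Player $i$ overflows, then $n_i(u)>\hat\mu_ih-\lambda$. By (4), $u\ge h-\lambda/\hat\mu_i-\eta H/10$. Since the player is quiet, $\lambda/\hat\mu_i\le\min\{h/2,\eta^2H\}$. Therefore
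$$H'\le H-h+\min\{h/2,\eta^2H\}+\eta H/5+1.\tag{5}$$

*Cautious rounds.* After an overflow, (5) gives $H'\le0.95H+2\le0.96H$. After an interruption, $x'+v(h)\ge y\notin D$, so $H'\le H/2$. As $\lambda<H\le2N$, there are at most $17\log(2N)$ cautious rounds. This proves the first bound.

*Bold rounds.* After an overflow, (5) and $\eta H\ge\lambda$ give $H'\le2\eta H$. If the set of active players is unchanged, the new value of $Q$ is at most $2\sqrt Q$.

While that set is fixed, $Q$ never increases and lies in $(1,2N]$. So $O(\log\log N)$ bold overflows bring $Q$ below 8. The cautious rounds then change the set, or reach the alarm, within $O(1)$ further rounds. The active set only shrinks, so it takes at most $k$ values. At most $14k\lambda$ rounds are interrupted. Hence there are $O(k\log\log N+k\lambda)=O(k\lambda)$ rounds.

Finally, suppose that $H\ge10\lambda/\mu_{\min}$. Then $\mu_it^*\ge5\lambda$ for all $i$, so $\hat\mu_i\ge\mu_i/1.1$ by (3). All players are therefore quiet and active. There are no interruptions, and this situation lasts $O(\log\log N)$ rounds. After it, the bound for cautious rounds leaves $O(\log(\lambda/\mu_{\min}))$ more. ∎

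**Proof of Lemma 6.4.** Fix the algorithm's random bits and a descent $(a,b)$ with parameters $j$ and $\alpha$. Note that $\alpha\ge8$ and $b\le a/K^6$. Let $y_i$ be the limit of Player $i$ at time $T_a$, or 0 if the alarm has already occurred. Put
$$t_0=\max\{y_i-b,\ T_a+a/4\}.$$
This time is determined by the history up to $T_a$. We bound the probabilities of five bad events.

1. *Some $l>m$ has $|x_l(t)-t|>\Delta$ at a time $t\le M$.* Use Fact 1 with $\ell=M^{1/3}/8$, together with $k\le M$. For large $N$, the probability is at most $0.01$.

2. *Either $g(T_a)\ne a$ or $g(T_b)\ne b$.* An item of Player $l\le m$ can carry $g$ past a level only when $g$ is within $w_l$ above it. As $g$ falls at speed at least 1, it spends time at most $w_l$ there. The expected number of such items is at most $\sum_lw_l/\tau_l=0.01$ per level. So the probability is at most $0.02$.

3. *$Y$ gains at least $a/4$ during $(T_a,T_a+a/2]$.* The mean gain of $Y$ is $0.01$ per unit of time. By Markov's inequality, the probability is at most $0.02$.

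4. *$Y$ gains at least $b$ during $(t_0,t_0+2b]$.* In the same way, the probability is at most $0.02$.

5. *$g(t_0)\in[b,4b]$.* Condition on the history up to $T_a$ and on all processes other than that of Player $j$. Then $g(t_0)$ is a constant minus $w_jP$, where $P$ is Poisson with mean at least $a/(4\tau_j)=K^\alpha/4$. A Poisson variable of mean $\rho$ takes each value with probability at most $\rho^{-1/2}$. At most $3b/w_j+1\le4K^{1+\alpha/4}$ values of $P$ put $g(t_0)$ in the interval. So the probability is at most $8K^{1-\alpha/4}\le0.08$.

These probabilities sum to less than $1/2$. Suppose that no bad event occurs and that Player $i$ does not communicate during $(T_a,T_b]$.

We have $T_b\le M$, and
$$\max_{l>m}x_l(T_b)+Y(T_b)\le M-b+\Delta<M.$$
So the alarm has not occurred by $T_b$. By Lemma 3.1, the player's limit at $T_b$ is still $y_i$, and
$$T_b-\Delta\le x_i(T_b)\le y_i<M-Y(T_b)=T_b+b.$$
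Thus $y_i-b<T_b\le y_i+b$.

Since events 2 and 3 fail, $g(T_a+a/2)>a/4>b$, so $T_b>T_a+a/2$. Hence $y_i-b\ge T_b-2b\ge T_a+a/4$, which means that $t_0=y_i-b$. It follows that $t_0<T_b\le t_0+2b$.

Since event 4 fails, $g$ falls by at most $3b$ between $t_0$ and $T_b$. Therefore $g(t_0)\in[b,4b]$. This is event 5, a contradiction. ∎
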